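\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\par\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\square$\par\medskip}

\begin{document}

\title{\sc Self-Optimizing Bayes Policies without Realizability:\\
Loss-Minimizing AIXI under Sparse Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter's self-optimizing theorem for the Bayes-optimal policy $p^\xi$ has
two hypotheses: the true environment $\mu$ lies in the model class, and the
whole class is learnable. We prove a theorem that needs neither. The agent is
AIXI in loss-minimizing form (missing probability mass carries no loss), with
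any universal mixture $\xi$ and a computable discount whose effective horizon
increases like $k^\alpha$, $0<\alpha<1$. It has no added exploration. The
environment is arbitrary and may be incomputable or adversarial. Suppose that
in every late cycle $k$ a computable policy could take over and earn expected
reward at rate $v_k$ over a block of cycles much shorter than the horizon,
where $v_k$ is computable and decreases slowly to zero. Then $p^\xi$ almost
surely collects at least $(1-o(1))\sum_{k\le n}v_k$ in the first $n$ cycles.
Any task can be given such sparse rewards by paying them out with slowly
vanishing probability. With this payment, $p^\xi$ attains the optimal average
score in every finite ergodic Markov decision process with real parameters,
with regret $O(n^{5/6}\log^3n)$ for a suitable horizon and payment rate. Given
a private die, it also attains, in every finite repeated game and against
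every opponent, the maximin value over the mixed actions that one throw can
generate. The main tool is an inequality between the agent's expected and
actual rewards which holds on every individual sequence of perceptions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Bayes-optimal agents:}
A Bayesian agent mixes a countable class $\M$ of environments into one model
$\xi$ and follows the policy $p^\xi$ that is optimal for $\xi$. Hutter
\cite{Hut02} showed that this agent learns whenever learning is possible. If
$(a)$ the true environment $\mu$ belongs to $\M$, and $(b)$ some sequence of
policies is self-optimizing throughout $\M$, then $p^\xi$ is self-optimizing.

The class of greatest interest is that of all semicomputable environments, for
which $p^\xi$ is called AIXI \cite{Hut05}. There both hypotheses are
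obstacles. Hypothesis $(b)$ is false. Hypothesis $(a)$ excludes a Markov
decision process ({\sc mdp}) with an incomputable transition probability, and
it cannot be relied on when the world contains another agent as powerful as
AIXI. One would like to know that AIXI does well whenever some program would do
well in the world at hand, whatever that world is.

\paragraph{Earlier results:}
Even under $(a)$, AIXI is not asymptotically optimal \cite{Ors13}, and a
dogmatic prior can make it fail in bandits \cite{LH15}. The known remedies
replace $p^\xi$ by a policy with extra exploration \cite{LH11,CCH19}, optimism
\cite{SH12} or posterior sampling \cite{LLOH16}, and they keep $(a)$.
Reflective oracles \cite{LTF16} enlarge $\M$ so that $(a)$ holds among agents
who share the oracle. The closest result without $(a)$ that we know concerns
passive prediction: normalized Solomonoff induction learns every deterministic
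computable pattern in an otherwise arbitrary sequence \cite{LHG11}. We know of
no earlier guarantee on the reward of AIXI in arbitrary environments.

\paragraph{Main new results:}
We study AIXI as a minimizer of the loss $1-r$, with a polynomially growing
effective horizon. All results hold for every universal mixture. The first two
are deterministic and involve no true environment.
\begin{itemize}
\item If the agent's own value stays above a computable level, then its
actual rewards reach that level on average, up to an explicit error
(Theorem~\ref{thCollect}).
\item If a computable claim of the form ``this policy earns reward at rate
$v$'' has not been refuted, and $v$ is below a threshold that depends on the
complexity of the claim, then the agent's own value is at least about $v$
(Theorem~\ref{thOptimism}).
\item In an arbitrary environment, the agent therefore attains every slowly
vanishing computable reward rate that a computable policy could secure from the
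agent's own histories (Theorem~\ref{thMain}).
\end{itemize}
The condition that the rate vanishes cannot be dropped, but it can always be
arranged by thinning the rewards. For thinned rewards we obtain convergence of
the actual average score, and a polynomial regret bound, in all ergodic
{\sc mdp}s, together with a security guarantee in repeated games. Continuous
classes, rates and actual reward sums are all raised in the conclusions of
\cite{Hut02}.

\paragraph{Related ideas:}
Purpose-built algorithms can compete with countably many experts in reactive
environments \cite{FM06,PH05}. The requirement that an agent either test a
promise or match it is close to the criterion of \cite{ODC23}. Our point is that
exact Bayesian planning meets such a requirement without being designed to.
Lemma~\ref{lemFlow} is a local form of the usual trimming of semimeasures
\cite{ZL70}. Moving mass inside the universal mixture is the method of
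\cite{LHG11}, and deriving calibration from the failure of betting strategies
is the method of defensive forecasting \cite{VTS05}. Theorem~\ref{thOptimism}
reverses the dogmatic prior of \cite{LH15}, where it is noted that the dogma
loses its hold when the value is near zero. The opposite effect, caution
induced by high rewards, is used in \cite{EC26}.

\paragraph{Contents:}
Section~\ref{secSetup} fixes the agent and proves the one property of $\xi$
that we use. Sections~\ref{secCollect} and~\ref{secClaims} contain the two
deterministic theorems. Section~\ref{secMain} proves the main theorem and
discusses its hypotheses. Section~\ref{secTasks} treats thinned rewards,
{\sc mdp}s and games. Section~\ref{secConc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Universal Agent in Arbitrary Environments}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

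\paragraph{The agent model:}
In cycle $k$ the agent chooses $y_k\in\Y$ and perceives $x_k\in\X$. Both sets
are finite. The perception determines a rational reward $r_k=r(x_k)\in[0,1]$,
and some perception $\star$ has $r(\star)=1$. We write
$h_{1:k}=y_1x_1\ldots y_kx_k$ and $h_{<k}=h_{1:k-1}$ for histories, and
$\emptyset$ for the empty history. A policy maps histories to actions.

An \emph{environment} is a function $\nu\ge0$ on histories with
$\nu(\emptyset)\le1$ and $\sum_x\nu(hyx)\le\nu(h)$ for all $h$ and $y$. Thus
$\nu(h)$ is the probability of the perceptions in $h$ given its actions. An
environment is \emph{proper} if all these inequalities are equalities. The true
environment $\mu$ is proper and otherwise arbitrary. As in \cite{Hut02},
$V^{\pi\mu}_{k,m}(h_{<k})$ is the $\mu$-expectation of $r_k+\dots+r_m$ when
$\pi$ takes over after $h_{<k}$.

\paragraph{The mixture $\xi$:}
Let $\M$ be the class of lower semicomputable environments. We fix any lower
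semicomputable mixture
\[
  \xi=\sum_{\nu\in\M}w_\nu\nu,\qquad w_\nu>0,\qquad \sum_\nu w_\nu\le1 .
\]
This includes the Occam mixture of every universal Turing machine. Note that
$\xi(h)>0$ for all $h$. We write $K$ for prefix complexity. The complexity of a
(semi)computable function is the least complexity of a program for it. The
symbol $\log$ denotes the binary logarithm.

\paragraph{Discount and horizon:}
The discounts $\gamma_k>0$ and their tails
$\Gamma_k=\sum_{t\ge k}\gamma_t<\infty$ are computable. We call
$H_k=\Gamma_k/\gamma_k$ the effective horizon and put $\lambda_k=1/H_k$, so that
$\Gamma_{k+1}/\Gamma_k=1-\lambda_k$. Throughout we assume that for a rational
$\alpha\in(0,1)$
\begin{equation}\label{eqH}
  H_k\ \text{is nondecreasing}\qquad\text{and}\qquad H_k=\Theta(k^\alpha).
\end{equation}
In particular $\gamma_k$ is decreasing. An example is
$\gamma_k=\exp(-k^{1-\alpha})$, which also satisfies the condition
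$\gamma_{k+1}/\gamma_k\to1$ of \cite{Hut02}. The positive constants
$C_0,C_1,\ldots$ depend only on $\X$, $\Y$, $r$, $\xi$, the discount and the
machine defining $K$.

\begin{definition}[Loss, value and the policy $p^\xi$]\label{defAgent}
For $h=h_{<k}$ let
\[
  L^\pi(h)=\frac1{\Gamma_k}\sum_{t\ge k}\gamma_t\sum_{x_{k:t}}(1-r_t)\,\xi(h_{1:t}),
  \qquad L(h)=\inf_\pi L^\pi(h),
\]
where $y_k,\ldots,y_t$ are chosen by $\pi$. The agent's value is
$V^*(h)=1-L(h)/\xi(h)\in[0,1]$, and $V^*_k$ abbreviates $V^*(h_{<k})$. The
Bellman equation reads
\begin{equation}\label{eqBell}
  L(h)=\min_y\sum_x\big[\lambda_k(1-r(x))\,\xi(hyx)+(1-\lambda_k)L(hyx)\big].
\end{equation}
The policy $p^\xi$ always chooses a minimizing action. Ties are broken
arbitrarily.
\end{definition}

\noindent\textbf{Remarks:}
\begin{itemize}
\item For a proper model, minimizing loss and maximizing reward are the same.
The mixture $\xi$ is not proper, so a convention is needed for its missing mass.
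Ours is that it carries no loss. This is AIXI with the recursive value function
and rewards shifted to $[-1,0]$, as considered in \cite{MEH16}. We claim nothing
for the other common convention, in which missing mass carries no reward.
\item $L$ is lower semicomputable. Its truncation at a finite time is built from
values of $\xi$ by minima and by sums with computable nonnegative coefficients,
and these truncations increase to $L$.
\end{itemize}

The next lemma turns a semicomputable function into a component of $\xi$. The
function has to satisfy the inequality for environments only along the one
history in which we are interested. That history may be incomputable.

\begin{lemma}[Local domination]\label{lemFlow}
Let $F\ge0$ be a lower semicomputable function on histories with
$F(\emptyset)\le1$. There is $\rho\in\M$ such that
\begin{itemize}
\item[i)] $\xi-2^{-K(F)-C_0}\rho$ is an environment, and in particular
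nonnegative;
\item[ii)] $\rho(h_{1:n})=F(h_{1:n})$ for every history $h_{1:n}$ that satisfies
\begin{equation}\label{eqGood}
  \sum_xF(h_{<k}y_kx)\le F(h_{<k})\qquad\text{for }k=1,\ldots,n .
\end{equation}
\end{itemize}
If $F$ is itself an environment, then $\rho=F$.
\end{lemma}

\pf Every program $z$ that enumerates lower bounds gives computable rational
functions $0=F_0\le F_1\le\ldots$ with some limit $F$. Put $\rho_0=0$ and
$\rho_i(\emptyset)=\min\{1,F_i(\emptyset)\}$. Given
$\rho_i(h)\ge\rho_{i-1}(h)$ and an action $y$, choose numbers
$\rho_i(hyx)\in[\rho_{i-1}(hyx),F_i(hyx)]$ with
\begin{equation}\label{eqFill}
  \sum_x\rho_i(hyx)=\min\Big\{\rho_i(h),\ \sum_xF_i(hyx)\Big\}.
\end{equation}
By (\ref{eqFill}) for $i-1$, the right side lies between the sum of the lower
endpoints and the sum of the upper endpoints. So the choice can be made
computably, by raising the coordinates in a fixed order.

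The limit $\rho^z=\lim_i\rho_i$ is an environment, lower semicomputable
uniformly in $z$. It satisfies $\rho^z\le F$ and the limiting form of
(\ref{eqFill}). If $\rho^z(h)=F(h)\ge\sum_xF(hyx)$, these two facts force
$\rho^z(hyx)=F(hyx)$ for every $x$. Induction gives $(ii)$.

The sum $\sum_z2^{-K(z)}\rho^z$ belongs to $\M$, so it occurs in $\xi$ with a
weight of at least $2^{-C_0}$ for some $C_0$. Hence $\xi-2^{-K(z)-C_0}\rho^z$ is
a nonnegative combination of environments with total weight at most one. Taking
a simplest program $z$ for $F$ gives $(i)$. \epf

We also use summation by parts in the following form. If
$0\le a_s\le\dots\le a_n$, then
\begin{equation}\label{eqAbel}
  \sum_{k=t}^nz_k\le B\ \text{ for all }s\le t\le n
  \qquad\Longrightarrow\qquad \sum_{k=s}^na_kz_k\le a_nB .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Expected and Actual Reward of Policy $p^\xi$}\label{secCollect}
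%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

When $\mu\in\M$, the agent's expectations are tied to reality by the dominance
$\xi\ge w_\mu\mu$. The following theorem takes the place of this link.

\begin{theorem}[The agent collects what it expects]\label{thCollect}
Let $v$ be a computable function from histories to $[0,1]$, and let
$\theta\in(0,\frac12]$ be rational. Let $h_{1:n}$ consist of arbitrary
perceptions and the actions of $p^\xi$, and write $v_k=v(h_{<k})$. If
$v_k\le V^*_k$ and $v_k\le\bar v\le1$ for $s\le k\le n$, then
\[
  \sum_{k=s}^nr_k\ \ge\ (1-\theta\bar v)\sum_{k=s}^nv_k-1-H_nB,
\]
where
\[
  B=\frac{K(v)+K(\theta)+2\log n+C_1}{\theta}+4\theta\sum_{k=s}^n\lambda_k^2 .
\]
\end{theorem}

The proof considers a gambler who keeps buying shares in the agent's future
loss. The fair price $1-V^*_k$ is incomputable, so the gambler pays the larger
price $1-v_k$. This keeps the number of shares computable, while the worth $L$
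of a share is lower semicomputable. If the rewards stayed below $v_k$, the
gambler's capital would grow beyond what Lemma~\ref{lemFlow} permits.

\medskip
\pf Fix $t\in\{s,\ldots,n\}$. Along every history define $T_t=1$ and, for
$k\ge t$,
\[
  T_{k+1}=T_k(1+z_k),\qquad
  z_k=\frac{\theta\lambda_k(v_{k+1}-r_k)}{1-\theta v_{k+1}} .
\]
Since $(1-v)/(1-\theta v)\le1$ and $\theta\le\frac12$,
\begin{equation}\label{eqz}
  -\theta\lambda_k\le z_k\le2\theta\lambda_k .
\end{equation}
So $T_k$ is a positive computable function of $h_{<k}$. Put $F=\xi$ on histories
with fewer than $t$ cycles, and for $k\ge t$ put
\begin{align}
  F(h_{1:k})
  &=T_k\,\xi(h_{1:k})\big[1-\theta\lambda_kr_k-\theta(1-\lambda_k)V^*_{k+1}\big]
    \label{eqF1}\\
  &=T_k\Big[(1-\theta)\xi(h_{1:k})
    +\theta\big(\lambda_k(1-r_k)\xi(h_{1:k})+(1-\lambda_k)L(h_{1:k})\big)\Big].
    \label{eqF2}
\end{align}
By (\ref{eqF2}), $F$ is lower semicomputable, and
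$K(F)\le K(v)+K(\theta)+2\log n+O(1)$.

We check (\ref{eqGood}) along the given history. For $k<t$ it holds because
$\xi$ is an environment. For $k\ge t$ the action $y_k$ attains the minimum in
(\ref{eqBell}), so (\ref{eqF2}) gives
\begin{equation}\label{eqKids}
  \sum_xF(h_{<k}y_kx)\le T_k\big[(1-\theta)\xi(h_{<k})+\theta L(h_{<k})\big]
  =T_k\,\xi(h_{<k})(1-\theta V^*_k).
\end{equation}
For $k=t$ this is at most $\xi(h_{<t})=F(h_{<t})$. For $k>t$ consider the affine
function
\[
  \psi(V)=T_{k-1}\big[1-\theta\lambda_{k-1}r_{k-1}-\theta(1-\lambda_{k-1})V\big]
          -T_k(1-\theta V).
\]
The definition of $T_k$ says that $\psi(v_k)=0$. The slope of $\psi$ is
$\theta\,(T_k-(1-\lambda_{k-1})T_{k-1})$, which is nonnegative by (\ref{eqz}).
Hence $\psi(V^*_k)\ge0$. By (\ref{eqF1}) this means that the right side of
(\ref{eqKids}) is at most $F(h_{<k})$.

Lemma~\ref{lemFlow} and (\ref{eqF2}) now give
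\[
  \tfrac12T_n\,\xi(h_{1:n})\le F(h_{1:n})\le2^{K(F)+C_0}\xi(h_{1:n}),
\]
so $\ln T_n\le K(v)+K(\theta)+2\log n+C_1$. For $z\ge-\frac12$ we have
$\ln(1+z)\ge z-z^2$. For $t\le k<n$ we have $z_k^2\le4\theta^2\lambda_k^2$ and
$z_k\ge\theta\lambda_k\big(v_{k+1}-r_k/(1-\theta\bar v)\big)$. Therefore
\[
  \sum_{k=t}^{n-1}\lambda_k\big((1-\theta\bar v)v_{k+1}-r_k\big)\le B .
\]
This holds for every $t$. Applying (\ref{eqAbel}) with $a_k=H_k$ gives
$\sum_{k=s}^{n-1}((1-\theta\bar v)v_{k+1}-r_k)\le H_nB$. The theorem follows from
$v_s\le1$ and $r_n\ge0$. \epf

Of (\ref{eqH}) the proof used only monotonicity, so Theorem~\ref{thCollect} also
holds for geometric discounting.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimism of Policy $p^\xi$ w.r.t.\ Unrefuted Claims}\label{secClaims}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now need a lower bound on $V^*_k$. It cannot come from a correct model, since
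$\M$ need not contain one. It comes from partial statements about the world.
Fix the window lengths $W_k=\lceil k^{(1+\alpha)/2}\rceil\le k$. By (\ref{eqH}),
\begin{equation}\label{eqTail}
  \tau_k:=\Gamma_{k+W_k}/\Gamma_k\le\exp(-W_k/H_{2k}),
  \qquad\text{so}\qquad\sum_k\tau_k<\infty .
\end{equation}

\begin{definition}[Claims]\label{defClaim}
A \emph{claim} $Q$ consists of a computable sequence of policies $\pi_k$ and of
computable rational-valued functions $v_k=v(h_{<k})\in[0,1]$, the \emph{rate},
and $d_k=d(h_{<k})\ge0$, the \emph{slack}. A history $h_{1:n}$ \emph{refutes}
$Q$ if there are $k\le t\le n$ with $t<k+W_k$ such that
\[
  y_i=\pi_k(h_{<i})\ \text{ for }k\le i\le t
  \qquad\text{and}\qquad r_k+\dots+r_t<(t-k+1)v_k-d_k .
\]
\end{definition}

A claim says nothing about other policies or about observations. It can be
refuted only by following its advice.

\begin{theorem}[Unrefuted claims bound the value]\label{thOptimism}
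Let $Q$ be a claim and $\kappa_Q=2^{-K(Q)-C_2}$. For every history $h_{<k}$ that
does not refute $Q$,
\[
  V^*_k\ \ge\ (1-\tau_k)\min\{v_k,\kappa_Q\}-d_k/H_k .
\]
\end{theorem}

The agent may be almost certain that the claim is false. But $\xi$ contains a
copy of itself in which every refutation is replaced by reward $1$ forever. This
copy keeps a fixed share of the posterior as long as the claim stands. If the
claimed rate is below that share, the copy makes up for all the reward that the
agent expects to lose.

\medskip
\pf Let $G$ be the set of histories that do not refute $Q$. It is decidable and
closed under prefixes. Define $e(\emptyset)=0$, $e(hyx)=0$ for $x\ne\star$, and
\[
  e(hy\star)=e(h)+\mathbf 1_G(h)\sum_{x:\,hyx\notin G}\xi(hyx).
\]
Then $\rho=\xi\mathbf 1_G+e$ is lower semicomputable with
$K(\rho)\le K(Q)+O(1)$. It is an environment, because
\[
  \sum_x\rho(hyx)=e(h)+\mathbf 1_G(h)\sum_x\xi(hyx)\le\rho(h).
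\]
Put $w=2\kappa_Q$. By Lemma~\ref{lemFlow}, if $C_2$ is large enough then
$w\le1$ and $\xi'=\xi-w\rho$ is an environment.

Fix $h=h_{<k}\in G$ and let $a=\min\{v_k,\kappa_Q\}$. All further actions are
chosen by $\pi_k$. For an environment $\nu$ let
\[
  S_i(\nu)=\sum_{t=k}^{k+i-1}\sum_{x_{k:t}}(1-r_t)\,\nu(h_{1:t}).
\]
We first show that
\begin{equation}\label{eqSi}
  S_i(\xi)\le A_i\,\xi(h)\quad\text{for }1\le i\le W_k,
  \qquad\text{where }A_i=(1-a)i+d_k .
\end{equation}
Regard $\nu$ as a measure of total mass $\nu(h)$ on the continuations of $h$ by
at most $i$ cycles. A continuation $h'$ of full length has mass $\nu(h')$, and a
shorter one has mass $\nu(h')-\sum_x\nu(h'\pi_k(h')x)$. Let $S$ be the sum of the
losses $1-r_t$, $t\ge k$, along a continuation, so that $S_i(\nu)=\int S\,d\nu$.
Let $S^\circ$ be the part of $S$ from the cycles $t$ with $h_{1:t}\in G$. Let
$N=k+i-\sigma$ if the continuation first leaves $G$ in cycle $\sigma$, and $N=0$
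if it stays in $G$. By the definition of $G$, every continuation satisfies
\[
  S^\circ\le(1-a)(i-N)+d_k=A_i-(1-a)N,\qquad S\le S^\circ+N\le A_i+aN .
\]
The integral $\int N\,d\nu$ is a nonnegative combination of the values of $\nu$
at histories that have just left $G$. Hence
$\int N\,d\xi'\le I:=\int N\,d\xi$, and
\[
  S_i(\xi')\le A_i\,\xi'(h)+aI .
\]
The function $e$ vanishes unless the last reward is $1$, so it contributes no
loss, and
\[
  S_i(\rho)=\int S^\circ\,d\xi\le A_i\,\xi(h)-(1-a)I\le A_i\,\rho(h)-(1-a)I .
\]
As $\xi=\xi'+w\rho$, we get $S_i(\xi)\le A_i\,\xi(h)+(a-w(1-a))I$. Since
$a\le w/2\le\frac12$, the last term is at most zero. This proves (\ref{eqSi}).

Each cycle after the window adds at most $\xi(h)$ to $S_i(\xi)$. So for all
$i\ge1$
\[
  S_i(\xi)\le\xi(h)\big(i-a\min\{i,W_k\}+d_k\big).
\]
Let $q_i=(\gamma_{k+i-1}-\gamma_{k+i})/\Gamma_k\ge0$. Exchanging sums of
nonnegative terms gives $L^{\pi_k}(h)=\sum_iq_iS_i(\xi)$ and
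\[
  \sum_iq_i=\frac1{H_k},\qquad \sum_iq_i\,i=1,\qquad
  \sum_iq_i\min\{i,W_k\}=1-\tau_k .
\]
Thus $L(h)\le L^{\pi_k}(h)\le\xi(h)\big(1-a(1-\tau_k)+d_k/H_k\big)$. \epf

Together the two theorems say that, on every sequence of perceptions, $p^\xi$
either refutes a claim of small rate or earns what the claim promises.

\begin{corollary}[Refute or match]\label{coMatch}
Let $h_{1:n}$ consist of arbitrary perceptions and the actions of $p^\xi$, and
let $s\le n\le2s$. If $h_{1:n}$ does not refute $Q$ and
$\bar v:=\max_{s\le k\le n}v_k\le\kappa_Q$, then
\[
  \sum_{k=s}^nr_k\ \ge\ (1-\bar v)\sum_{k=s}^nv_k-\sum_{k=s}^n\frac{d_k}{H_k}
  -C_3\,(s^\alpha+\sqrt s\,)\big(K(Q)+\log2s\big).
\]
\end{corollary}

\pf The function $v'_k=\max\{0,(1-\tau_k)v_k-d_k/H_k\}$ is computable, with
complexity at most $K(Q)+O(1)$. By Theorem~\ref{thOptimism}, $v'_k\le V^*_k$ for
$s\le k\le n$. Apply Theorem~\ref{thCollect} to $v'$ with $\theta=2^{-i}$, where
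$i=\max\{1,\lceil(\frac12-\alpha)\log s\rceil\}$. Then $K(\theta)=O(\log2s)$, and
(\ref{eqH}) gives
\[
  H_n/\theta=O(s^\alpha+\sqrt s\,),\qquad
  H_n\theta\sum_{k=s}^n\lambda_k^2=O(\theta s^{1-\alpha})=O(\sqrt s\,).
\]
The terms $\tau_k$ contribute $O(1)$ by (\ref{eqTail}). \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Self-optimizing Policy $p^\xi$ without Realizability}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now let the perceptions come from an environment $\mu$. A guarantee in
expectation over short blocks yields a claim that is unlikely to be refuted.

\begin{lemma}[Refutations are unlikely]\label{lemRare}
Fix a policy $\pi$, times $k=t_0<t_1<\dots<t_J$ with $t_{i+1}-t_i\le M$, and
numbers $v\in[0,1]$, $\eps\in(0,1)$ and $d\ge M$. Call block $i$
\emph{promising} if
$V^{\pi\mu}_{t_i,t_{i+1}-1}(h_{<t_i})\ge v\,(t_{i+1}-t_i)$. Let $E$ be the event
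that for some $t\in[k,t_J)$ the actions $y_k,\ldots,y_t$ agree with $\pi$, all
blocks with $t_i\le t$ are promising, and
\[
  r_k+\dots+r_t<(1-\eps)v\,(t-k+1)-d .
\]
Then, whichever policy acts in $\mu$, the probability of $E$ is at most
$\exp(-\eps(d-M)/M)$.
\end{lemma}

\pf Condition on $h_{<k}$. The event $E$ is a disjoint union of finite
continuations that agree with $\pi$. Each is at least as probable under $\pi$ as
under the acting policy, so we may assume that $\pi$ acts.

Let $X_i\in[0,M]$ be the reward in block $i$, and let $\eta=\eps/M$. Since
$0\le\eta X_i\le\eps$, we have $e^{-\eta X_i}\le1-\eta(1-\eps)X_i$. Hence
\[
  Z_j=\prod_{i<j}\mathbf 1[\text{block $i$ is promising}]\,
  \exp\big(\eta\,[(1-\eps)v\,(t_{i+1}-t_i)-X_i]\big)
\]
is a nonnegative supermartingale with $Z_0=1$. If $E$ occurs with
$t_j\le t<t_{j+1}$, then block $j$ accounts for at most $M$ of the shortfall, so
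$Z_j\ge e^{\eta(d-M)}$. The maximal inequality for nonnegative supermartingales
gives the bound. \epf

Call a computable sequence $v_k\in(0,1]$ \emph{slowly vanishing with exponent
$\beta$} if it is nonincreasing, tends to zero, and $k^\beta v_k$ is eventually
nondecreasing. Examples are $k^{-\beta}$ for rational $\beta>0$, and
$1/\log\log(k+3)$ for every $\beta>0$. For such a sequence,
$v_k=\Omega(k^{-\beta})$ and $v_{k+o(k)}/v_k\to1$.

\begin{theorem}[Policy $p^\xi$ in arbitrary environments]\label{thMain}
Let $p^\xi$ act in any proper environment $\mu$. Let $\tilde\pi_k$ be a
computable sequence of policies, let $m_k=O(k^\delta)$ be computable positive
integers, and let $v_k$ be slowly vanishing with exponent $\beta$, where
\[
  \beta+\delta<\alpha<1-\beta .
\]
Then the following holds with probability one. If
\begin{equation}\label{eqPremise}
  \frac1{m_k}V^{\tilde\pi_k\mu}_{k,k+m_k-1}(h_{<k})\ge v_k
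  \qquad\text{for all sufficiently large }k,
\end{equation}
then for every $\eps>0$
\begin{equation}\label{eqMain}
  \max_{t\le n}\sum_{k=t}^n\big((1-\eps)v_k-r_k\big)
  \le O\big((n^\alpha+\sqrt n\,)\log n\big),
\end{equation}
with a constant that may depend on the realized history. In particular
\[
  \liminf_{n\to\infty}\ \frac{r_1+\dots+r_n}{v_1+\dots+v_n}\ \ge\ 1 .
\]
\end{theorem}

As in \cite[Thm.~7]{Hut02}, the policies $\tilde\pi_k$ need not be consistent
with each other, and they are evaluated at the agent's own histories. Here they
have to succeed only in the true environment, and $\mu$ need have no relation to
$\M$. There are countably many choices of $(\tilde\pi,m,v)$, so a single null set
serves for all of them.

\medskip
\pf Let $1/\eps\ge6$ be an integer. For each $k$ put $t_0=k$ and
$t_{i+1}=t_i+m_{t_i}$, and let $\pi_k$ follow $\tilde\pi_{t_i}$ in the cycles
$t_i,\ldots,t_{i+1}-1$. The blocks that start before $k+W_k$ have length at most
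$M_k=\max_{t\le2k}m_t$. Put
\[
  d_k=M_k\big(1+2\lceil\log k\rceil/\eps\big).
\]
Let $E_k$ be the event of Lemma~\ref{lemRare} for these blocks, with $\pi=\pi_k$,
$v=v_{k+W_k}$ and $d=d_k$. Its probability is at most $k^{-2}$. So almost surely
only finitely many $E_k$ occur. Fix a history with this property on which
(\ref{eqPremise}) holds. For large $k$, every block reached while the actions
agree with $\pi_k$ is promising, because $v_k$ is nonincreasing.

Choose computable rationals $v'_k\in[(1-3\eps)v_k,(1-2\eps)v_k]$. For large $k$
we have $v'_k\le(1-\eps)v_{k+W_k}$. Let $Q(k_0)$ be the claim with policies
$\pi_k$, slacks $d_k$, rates $v'_k$ for $k\ge k_0$, and rate zero before $k_0$.
If $k_0$ is large, a refutation of $Q(k_0)$ would imply $E_k$ for some
$k\ge k_0$. So we can fix $k_0$ such that $Q=Q(k_0)$ is never refuted. This $k_0$
depends on the history, which is harmless because Corollary~\ref{coMatch} is
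deterministic and holds for all claims.

For large $k$ we have $v'_k\le\min\{\kappa_Q,\eps\}$ and
$d_k/H_k=O(k^{\delta-\alpha}\log k)\le\eps v_k$. For large $s$ and
$s\le n\le2s$, Corollary~\ref{coMatch} therefore gives
\[
  \sum_{k=s}^n\big((1-5\eps)v_k-r_k\big)\le O\big((s^\alpha+\sqrt s\,)\log s\big).
\]
Split a general interval $[t,n]$ at the powers of two and sum these bounds. The
early cycles contribute a constant. This proves (\ref{eqMain}) with $5\eps$ in
place of $\eps$, and $\eps$ can be taken arbitrarily small.

The hypotheses imply $\beta<\frac12$ and $\alpha<1-\beta$. So the right side of
(\ref{eqMain}) is $o(n^{1-\beta})$, whereas $v_1+\dots+v_n=\Omega(n^{1-\beta})$.
This gives the last assertion. \epf

\paragraph{The rate must vanish:}
The theorem is false for constant rates, as a dogmatic prior \cite{LH15} shows.
Let $\nu$ pay $\frac12$ for action $1$ until action $2$ is first used, and $0$
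from then on, and let $w_\nu\ge0.9$. Let the true environment pay $\frac12$ for
action $1$ and $1$ for action $2$. As long as only action $1$ has been used, the
agent values action $1$ at no less than $0.45$ and action $2$ at no more than
$0.1$. So it never uses action $2$.

\paragraph{The benchmark must be restricted:}
Take any deterministic agent with two actions. Let the environment pay $1$ with
probability $v_k$ for the action that this agent would not choose, and $0$
otherwise. The agent earns nothing. The policy that always disagrees with it
satisfies (\ref{eqPremise}) with $m_k=1$, so one cannot compete with all
policies. Moreover, the one-step values of the two constant policies add up to
$v_k$. So one cannot compete with the \emph{sum} of the values that a computable
policy would have had at the agent's histories either.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
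\section{Thinned Rewards, Markov Decision Processes and Games}\label{secTasks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In ordinary tasks the attainable score per cycle does not tend to zero. Whoever
pays the agent can make the reward rate do so, without knowing anything about
the task.

\begin{definition}[Thinned rewards]\label{defThin}
Let $x_k=(o_k,r_k)$ consist of an observation and a reward bit, and let each
observation have a real \emph{score} $u_k=u(o_k)\in[0,1]$. A proper environment
is \emph{thinned at rate $c_k$} if, given $h_{<k}$, $y_k$ and $o_k$, the bit
$r_k$ equals $1$ with probability $c_ku_k$. We write $U^\pi_{k,m}(h_{<k})$ for
the expectation of $u_k+\dots+u_m$ when $\pi$ takes over after $h_{<k}$.
\end{definition}

The agent is unchanged and cares only about the bits $r_k$. We judge it by the
scores.

\begin{theorem}[Average score of policy $p^\xi$]\label{thScore}
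Let $p^\xi$ act in any environment that is thinned at a slowly vanishing rate
$c_k$ with exponent $\beta<\min\{\alpha,1-\alpha\}$. Let $\tilde\pi_k$ be a
computable sequence of policies.
\begin{itemize}
\item[i)] For computable positive integers $m_k=O(k^\delta)$ with
$\delta<\alpha-\beta$, almost surely
\[
  \liminf_{n\to\infty}\frac1n\sum_{k=1}^nu_k\ \ge\
  \liminf_{k\to\infty}\frac1{m_k}U^{\tilde\pi_k}_{k,k+m_k-1}(h_{<k}).
\]
\item[ii)] Let $\alpha=\frac23$ and $c_k=k^{-1/6}$. Suppose that for some real
$g$ and integer $\Delta\ge0$
\begin{equation}\label{eqGain}
  U^{\tilde\pi_k}_{k,k+m-1}(h_{<k})\ge mg-\Delta
  \qquad\text{for all $k$, $m$ and all possible $h_{<k}$.}
\end{equation}
Then almost surely $\ ng-\sum_{k=1}^nu_k\le O(n^{5/6}\log^3n)$.
\end{itemize}
\end{theorem}

\pf The $r_k-c_ku_k$ are bounded martingale differences. By Azuma's inequality
and the Borel--Cantelli lemma, their partial sums up to time $n$ are almost
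surely $O(\sqrt{n\log n})$. So (\ref{eqAbel}) with $a_k=1/c_k$ gives, for every
$g$,
\begin{equation}\label{eqConvert}
  \sum_{k=1}^n(g-u_k)\le\frac1{c_n}
  \Big[\max_{t\le n}\sum_{k=t}^n(gc_k-r_k)+O(\sqrt{n\log n}\,)\Big].
\end{equation}

$(i)$ Let $g>0$ be a rational below the right side. Since $c_{k+m_k}/c_k\to1$,
condition (\ref{eqPremise}) holds with $v_k=gc_k$. By (\ref{eqMain}) and
(\ref{eqConvert}),
\[
  \sum_{k=1}^n\big((1-\eps)g-u_k\big)
  \le O\big(n^\beta(n^\alpha+\sqrt n\,)\log n\big)=o(n).
\]
Almost surely this holds for all such $g$ and all $\eps>0$, which proves $(i)$.

$(ii)$ We may assume $g>0$, and (\ref{eqGain}) forces $g\le1$. The number $g$ may
be incomputable, so we use a separate claim $Q_j$ for each epoch $N\le k<2N$,
where $N=2^j$ and $j$ is large. Put
\[
  \ell=\lceil N^{1/6}/j^3\rceil,\qquad\eps=1/\ell,\qquad
  g_j=\lfloor g\ell\rfloor/\ell,\qquad d=\ell+2\ell^2(j+1).
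\]
The policy $\pi_k$ of $Q_j$ works in blocks of length $\ell$ from cycle $k$ on,
and follows $\tilde\pi_t$ in the block that starts at $t$. The slack is $d$. The
rate is zero outside the epoch. Inside it, the rate is a computable rational
with
\[
  \big(g_j-(\Delta+3)\eps\big)c_k\le v_k\le\big(g_j-(\Delta+2)\eps\big)c_k .
\]
The claim is determined by $j$ and by one of $\ell+1$ values of $g_j$. Hence
$K(Q_j)\le2\log j+\log\ell+O(1)$, and $\kappa_{Q_j}=\Omega(jN^{-1/6})$. For large
$j$ this exceeds $N^{-1/6}\ge v_k$.

For $k$ in the epoch, $(W_k+\ell)/k=O(N^{-1/6})=o(\eps)$. So
$c_t\ge(1-\eps)c_k$ for all $t\le k+W_k+\ell$. By (\ref{eqGain}), every block that
starts before $k+W_k$ is promising at rate $v=(g-(\Delta+1)\eps)c_k$, and
$v_k\le(1-\eps)v$. By Lemma~\ref{lemRare} and a union bound over $k$, the claim
$Q_j$ is refuted with probability at most $2^je^{-2(j+1)}$. So almost surely only
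finitely many $Q_j$ are refuted.

Apply Corollary~\ref{coMatch} to an unrefuted $Q_j$ and any interval within its
epoch. The error terms are
\[
  \sum_k(gc_k-v_k)=O(\eps N^{5/6})=O(j^3N^{2/3}),\qquad
  \bar v\sum_kv_k\le N^{2/3},
\]
\[
  \sum_k\frac d{H_k}=O(\ell^2jN^{1/3})=O(N^{2/3}),
\]
and the final term of the corollary, which is $O(jN^{2/3})$. Summing over epochs
gives $\max_{t\le n}\sum_{k=t}^n(gc_k-r_k)\le O(n^{2/3}\log^3n)$. Now use
(\ref{eqConvert}). \epf

\paragraph{Markov decision processes:}
Let the observations be the states of a finite {\sc mdp} with real transition
probabilities $P(o'|o,y)$. If the {\sc mdp} is ergodic in the sense of
\cite{Hut02}, every state can be reached from every other. For such {\sc mdp}s
there are a constant $g$, the optimal gain, and a function $\varphi$ with
\begin{equation}\label{eqACOE}
  g+\varphi(o)=\max_y\sum_{o'}P(o'|o,y)\big[u(o')+\varphi(o')\big]
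  \qquad\text{for all }o;
\end{equation}
see \cite[Ch.~8--9]{Put94}.

\begin{corollary}[Policy $p^\xi$ is self-optimizing in thinned ergodic {\sc mdp}s]
\label{coMDP}
Let the rewards be thinned as in Theorem~\ref{thScore}. In every finite ergodic
{\sc mdp}, computable or not, $\frac1n\sum_{k\le n}u_k\to g$ almost surely under
$p^\xi$. For $\alpha=\frac23$ and $c_k=k^{-1/6}$, the regret
$ng-\sum_{k\le n}u_k$ is almost surely at most $O(n^{5/6}\log^3n)$.
\end{corollary}

\pf A stationary policy that attains the maximum in (\ref{eqACOE}) is a finite
table, so it is computable. Telescoping (\ref{eqACOE}) shows that it satisfies
(\ref{eqGain}) with $\Delta=\lceil\max\varphi-\min\varphi\rceil$.
Theorem~\ref{thScore}$(i)$ with constant $m_k=m$ bounds the lower limit of the
average by $g-\Delta/m$ for every $m$, and $(ii)$ gives the rate. Conversely, by
(\ref{eqACOE}), $\sum_{k\le n}(u_k-g)+\varphi(o_n)$ is a supermartingale with
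bounded increments under every policy. So the upper limit is almost surely at
most $g$. \epf

Corollary~1 of \cite{Hut02} needs a countable set of {\sc mdp}s and a prior
confined to it. Corollary~\ref{coMDP} needs thinning, but it covers every
parameter value, and the agent is not told that it faces an {\sc mdp}.

\paragraph{Repeated games:}
In each cycle the agent chooses $y$ and an opponent simultaneously chooses $b$
from a finite set. The agent's score is $A(y,b)\in[0,1]$. It observes its score
and a fresh throw of a private fair die with $D$ faces. It is not told $A$ or the
opponent's moves. The opponent may use any randomized rule, computable or not,
and may see the whole past except for the latest throw. Let
\[
  g_D=\max_q\min_b\sum_yq(y)A(y,b),
\]
where $q$ ranges over the distributions on $\Y$ whose probabilities are multiples
of $1/D$. By rounding, $g_D$ is within $|\Y|/D$ of the maximin value of the game.

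\begin{corollary}[Policy $p^\xi$ in thinned repeated games]\label{coGames}
Let the rewards be thinned as in Theorem~\ref{thScore}. Against every opponent,
$\liminf_n\frac1n\sum_{k\le n}u_k\ge g_D$ almost surely under $p^\xi$. For
$\alpha=\frac23$ and $c_k=k^{-1/6}$, the shortfall $ng_D-\sum_{k\le n}u_k$ is
almost surely at most $O(n^{5/6}\log^3n)$.
\end{corollary}

\pf Let $\tilde\pi_k$ map the latest throw to an action, using a table that
realizes a maximizing $q$. After any history, each of its moves except the first
has distribution $q$ and is independent of the opponent's simultaneous move. So
(\ref{eqGain}) holds with $g=g_D$ and $\Delta=1$. Apply Theorem~\ref{thScore} as
before. \epf

For example, let two such agents with private coins play matching pennies. Both
average scores converge to $\frac12$, whatever universal mixtures they use and
whether or not either mixture can model the other agent. The guarantee also holds
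against an opponent who knows $\xi$ and can evaluate $p^\xi$. Against that
opponent the deterministic policy $p^\xi$ must come to use its coin.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Summary:}
Loss-minimizing AIXI with a polynomially growing horizon attains, in every
environment, the slowly vanishing reward rates that computable policies can
secure over short blocks. The argument never uses that $\xi$ dominates the
truth. It uses that $\xi$ dominates two modifications of itself. One rewards the
testing of unrefuted claims. The other bets against expectations that are not
met.

\paragraph{The role of the horizon:}
In \cite{Hut02} a growing horizon makes a phase of estimation negligible. Here it
makes the slack $d_k$ negligible. A statement about expected rewards then becomes
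a statement about observed rewards that fails only finitely often, and a program
can check it without a model of the environment.

\paragraph{Limitations:}
The time at which a claim takes effect depends on its complexity and on $\xi$,
and can be very large. The benchmark is evaluated at the agent's own histories,
so it gives no protection against irreversible mistakes. Both deterministic
theorems use the convention that missing mass carries no loss.

\paragraph{Outlook:}
We do not know whether similar theorems hold for the normalized universal
mixture, or for mixtures with bounded resources. We also have no reason to think
that the exponent $\frac56$ is optimal.

\end{document}
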